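# POSTERIOR CLUSTERING FOR DIRICHLET PROCESS MIXTURES WITH GENERAL KERNELS AND HOMOGENEOUS DATA

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The posterior of a Dirichlet process mixture typically adds spurious clusters to data from a single population. We show that, in great generality, its mode does not. Take any kernel and base measure such that the Kullback–Leibler divergence between two independently drawn components has finite mean. Then, for almost every parameter under the base measure, the maximum a posteriori clustering of a sample from that component is almost surely a single cluster for all large sample sizes. No sublinear moment of the divergence can replace the mean. Under smoothness, entropy and identifiability conditions, the conclusion also holds at a prescribed parameter, and for misspecified data whose best mixture approximation has one component. This covers normal–inverse-Wishart mixtures with Gaussian data, in any dimension.

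**KEYWORDS:** Bayesian nonparametrics; clustering; maximum a posteriori; consistency; supermartingales.

## 1 Introduction

A standard way to cluster observations without fixing the number of groups is the Dirichlet process mixture (Ferguson, 1973; Lo, 1984),

$$Y_i\mid\theta_i\sim k_{\theta_i},\qquad \theta_i\mid P\overset{\text{i.i.d.}}{\sim}P,\qquad P\sim DP(P_0,\alpha). \tag{1}$$

Here $k_\theta$ is a probability density, $P_0$ is the base measure and $\alpha>0$ is fixed. Ties among the $\theta_i$ define a random partition of $[n]=\{1,\dots,n\}$. A basic requirement of any summary of this partition is that it should not split a sample from one population.

The posterior on the number of clusters fails this requirement (Miller & Harrison, 2013, 2014). For smooth location kernels on a compact parameter set and large enough $\alpha$, Ascolani (2026) showed that the number of clusters grows like $\log n$, although the extra ones hold a vanishing share of the data. Changing the prior can restore consistency (Ascolani *et al.*, 2023; Ohn & Lin, 2023), and experiments suggest that the choice of point estimate matters greatly (Wade, 2023).

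Less is known about the maximum a posteriori (MAP) partition. Rajkowski & Noble (2019) studied its geometry in conjugate exponential families. Rajkowski (2019) characterized its limit for a Gaussian kernel with known covariance, assuming data with bounded support, which excludes samples from the kernel itself. Ascolani & Ghidini (2023) proved that it is eventually a single cluster when the kernel is Gaussian and all observations are equal, and asked what happens for less simple data.

We answer this question for a single population and general kernels. Theorem 1 gives almost sure consistency of the MAP partition, for $P_0$-almost every true parameter, under the one assumption

$$I:=\iint \mathrm{KL}(k_\theta,k_{\theta'})\,P_0(\mathrm d\theta)P_0(\mathrm d\theta')<\infty, \tag{2}$$

where $\mathrm{KL}(p,q)=\int p\log(p/q)$. It needs no conjugacy, smoothness, identifiability or finite dimension. Theorem 2 shows that no sublinear moment of the divergence suffices in place of (2). Theorem 3 uses regularity conditions to treat a prescribed parameter and misspecified data, and contains the result for constant data as a special case.

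Theorem 1 has the form of the theorem of Doob (1949), which gives consistency for mixtures with a prior on the number of components (see Miller, 2023). That argument is unavailable here, because model (1) gives probability zero to an infinite sample forming one cluster. We instead bound all competing partitions, at all sample sizes, by one mixture supermartingale, a device going back to Ville (1939). Its construction is the main new step.

## 2 Dirichlet process mixtures with general kernel

Let $k_\theta(y)$ be jointly measurable densities with respect to a $\sigma$-finite measure, on arbitrary sample and parameter spaces. For $B\subset[n]$ put $m(Y_B)=\int\prod_{i\in B}k_\theta(Y_i)P_0(\mathrm d\theta)$. Let $\tau_s(n)$ be the set of partitions of $[n]$ into $s$ blocks, and write $[n]$ also for the partition with one block. For $A=\{A_1,\dots,A_s\}\in\tau_s(n)$ and $a_j=|A_j|$, the usual formula for the posterior (e.g. Miller & Harrison, 2013) gives

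$$R_n(A):=\frac{\mathbb P(A\mid Y_{1:n})}{\mathbb P([n]\mid Y_{1:n})}=\frac{Q_n(A)}{m(Y_{1:n})},\qquad Q_n(A)=\frac{\alpha^{s-1}}{\Gamma(n)}\prod_{j=1}^s\Gamma(a_j)\,m(Y_{A_j}). \tag{3}$$

For $n\ge2$ set $R_n^*=\max_{A\ne[n]}R_n(A)$. Then $[n]$ is the unique MAP partition exactly when $R_n^*<1$.

Relative to $[n]$, the other partitions have total prior weight of order $n^\alpha$, so a union bound is of no use. The next lemma shows that their maximum is controlled by a finite total weight.

**Lemma 1.** *Assume (2), and put $H=4(1+I)$ and*

$$C(\alpha,I)=6\alpha H\sum_{r\ge0}\frac{\alpha^r\{H+\log(5r+10)\}^r}{r!}<\infty .$$

*There are a measure $\nu$ of total mass at most $C(\alpha,I)$ and jointly measurable functions $g_\xi(y)\ge0$ with $\int g_\xi<1$, neither depending on $n$, such that for all $n\ge 2$, all data and all $A\neq[n]$,*

$$Q_n(A)\le\int\prod_{i=1}^n g_\xi(Y_i)\,\nu(\mathrm d\xi). \tag{4}$$

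*Proof.* We use repeatedly that $\int p\log_+(p/q)\le 1+\mathrm{KL}(p,q)$ for densities $p,q$. Let

$$\bar k=\int k_\theta\, P_0(\mathrm d\theta),\qquad h(\theta)=4\{1+\mathrm{KL}(\bar k,k_\theta)\}.$$

By convexity of the divergence, $\int h\,\mathrm dP_0\le H$. We discard the null set on which $h=\infty$. By Markov's inequality,

$$\text{the set }\{y:k_\theta(y)\ge e^{-h(\theta)}\bar k(y)\}\text{ has }\bar k\text{-probability at least }3/4. \tag{5}$$

*Construction.* Fix $s\ge2$. On the open simplex of weights $W=(W_1,\dots,W_s)$, consider the infinite symmetric measure

$$\omega(\mathrm dW)=\frac{\mathrm dW_2\cdots\mathrm dW_s}{W_1\cdots W_s}.$$

It is Lebesgue measure in the coordinates $\log(W_j/W_2)$, $j\ne2$. Given $\theta_1,\dots,\theta_s$, abbreviate $k_j=k_{\theta_j}$ and $h_j=h(\theta_j)$. Put $V_j=W_je^{-h_j}$ and

$$\mathcal D_s=\{(W,\theta_{1:s}):V_1>V_2,\ \ V_2>V_j\text{ for all }j\ge3\}.$$

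On $\mathcal D_s$, let $t=\log(W_1/W_2)$ and define

$$q(t)=e^{-t/2}+\int k_2\,\mathbf 1\{k_2>e^{t/2}k_1\},\qquad \lambda_2=\max\Big\{1,\frac1{2q(t)}\Big\},\qquad \lambda_j=1+\frac{V_2}{4sW_j}\quad(j\ge3).$$

For $\xi=(s,W,\theta_{1:s})$ set

$$g_\xi=\max\{W_1k_1,\lambda_2W_2k_2\}+\sum_{j\ge3}\lambda_jW_jk_j .$$

We claim that

$$\int\max\{W_1k_1,\lambda_2W_2k_2\}\le W_1+W_2-V_2/2. \tag{6}$$

Suppose first that $\lambda_2=1$. The left side then equals $W_1+W_2-\int\min\{W_1k_1,W_2k_2\}$. By (5), the minimum is at least $V_2\bar k$ on a set of $\bar k$-probability at least $1/2$, which gives (6).

Suppose next that $\lambda_2>1$. Then $\lambda_2\le e^{t/2}$, so $\lambda_2W_2k_2>W_1k_1$ implies $k_2>e^{t/2}k_1$. The left side is therefore at most $W_1+\lambda_2W_2q(t)=W_1+W_2/2$. Since $V_2\le W_2$, (6) holds again.

It follows that $\int g_\xi\le1-V_2/2+V_2/4<1$. On the disjoint union of the sets $\mathcal D_s$, define $\nu=\sum_{s\ge2}\nu_s$, where

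$$\nu_s(\mathrm d\xi)=\frac{2\alpha^{s-1}}{(s-2)!}\,\frac{\mathbf 1_{\mathcal D_s}}{\lambda_2\cdots\lambda_s}\,\omega(\mathrm dW)\,P_0^{s}(\mathrm d\theta_{1:s}).$$

*Total mass.* For fixed $\theta_{1:s}$, use the coordinates $t$ and $z_j=\log(W_j/V_2)$, $j\ge3$. In them $\omega$ is Lebesgue measure, and on $\mathcal D_s$ we have $t>-h_2$ and $z_j<h_j$. The factor $\lambda_2$ depends only on $(t,\theta_1,\theta_2)$, and

$$\int_{-h_2}^\infty\frac{\mathrm dt}{\lambda_2}\le h_2+2\int_0^\infty q(t)\,\mathrm dt= h_2+4+4\int k_2\log_+\frac{k_2}{k_1}.$$

The right side has $P_0^2$-mean at most $2H+4\le3H$. For $j\ge3$,

$$\int_{-\infty}^{h_j}\frac{\mathrm dz}{1+e^{-z}/(4s)}=\log(1+4se^{h_j})\le h_j+\log(5s).$$

These bounds involve disjoint groups of parameters. Hence $\nu_s$ has mass at most $6H\alpha^{s-1}\{H+\log(5s)\}^{s-2}/(s-2)!$, and summing over $s$ gives $C(\alpha,I)$.

*Domination.* Let $A\in\tau_s(n)$. Since $\int\prod_jW_j^{a_j}\,\omega(\mathrm dW)=\prod_j\Gamma(a_j)/\Gamma(n)$, symmetrizing over the permutations $\sigma$ of $[s]$ gives

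$$Q_n(A)=\frac{\alpha^{s-1}}{s!}\int \Psi\,\mathrm d\omega\,\mathrm dP_0^s,\qquad \Psi=\sum_\sigma\prod_{j=1}^s\prod_{i\in A_j}W_{\sigma(j)}k_{\sigma(j)}(Y_i).$$

The function $\Psi$ is symmetric in the pairs $(W_j,\theta_j)$, and ties among the $V_j$ form a null set. We may therefore restrict the integral to $\mathcal D_s$ and multiply it by $s(s-1)$.

Now expand $\prod_i g_\xi(Y_i)$ into $(s-1)^n$ nonnegative terms. Each term assigns to every observation either the merged label $\{1,2\}$ or one of the labels $3,\dots,s$. Each $\sigma$ determines such an assignment, and exactly two permutations determine the same one. Every block is nonempty and every $\lambda_j$ is at least $1$. So the summand of $\Psi$ indexed by $\sigma$ is at most $(\lambda_2\cdots\lambda_s)^{-1}$ times the corresponding term of the expansion. Thus

$$\Psi\le \frac{2}{\lambda_2\cdots\lambda_s}\prod_{i=1}^n g_\xi(Y_i)\quad\text{on }\mathcal D_s,$$

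which proves (4), even with $\nu_s$ in place of $\nu$. □

## 3 Data generating mechanism and main result

In this section the observations are i.i.d. from one component $k_{\theta^*}$. We write $\mathbb P_{\theta^*}$ for the law of the whole sequence and $\mathbb M=\int\mathbb P_\theta\,P_0(\mathrm d\theta)$.

**Theorem 1.** *Consider model (1), with any $\alpha>0$ and any kernel and base measure satisfying (2).*

*(i) For $P_0$-almost every $\theta^*$, $R_n^*\to0$ almost surely under $\mathbb P_{\theta^*}$. In particular, $[n]$ is almost surely the unique MAP partition for all large $n$.*

*(ii) For every $x>0$, $\ \mathbb M(R_n^*\ge x\text{ for some }n\geq 2)\le C(\alpha,I)/x$.*

*(iii) Nevertheless, $\mathbb P([n]\mid Y_{1:n})\to0$ in $\mathbb M$-probability.*

*Proof.* Under $\mathbb M$, the vector $Y_{1:n}$ has density $m$. Define

$$Z_n=\frac{1}{m(Y_{1:n})}\int\prod_{i=1}^ng_\xi(Y_i)\,\nu(\mathrm d\xi),$$

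with $Z_0$ equal to the total mass of $\nu$. Lemma 1 gives $R_n^*\le Z_n$. Since $\int g_\xi\le1$, the sequence $(Z_n)$ is a nonnegative $\mathbb M$-supermartingale, and its maximal inequality gives (ii). Moreover,

$$\mathbb E_{\mathbb M}Z_n\le\int\Big(\int g_\xi\Big)^n\nu(\mathrm d\xi)\to0$$

by dominated convergence. By Fatou's lemma, the almost sure limit of $Z_n$ is zero. Fubini's theorem then gives (i).

For (iii), let

$$F_u=\iint\prod_{i=1}^n\{(1-u)k_\theta+uk_{\theta'}\}(Y_i)\,P_0(\mathrm d\theta)P_0(\mathrm d\theta').$$

Expanding the product and using the beta integral,

$$\sum_{A\in\tau_2(n)}R_n(A)=\frac\alpha2\int_0^1\Big\{\frac{F_u}{m(Y_{1:n})}-(1-u)^n-u^n\Big\}\frac{\mathrm du}{u(1-u)}, \tag{7}$$

and the integrand is nonnegative. By (2), $k_{\theta'}$ is absolutely continuous with respect to $k_\theta$ for almost every pair. For such a pair, the variables $X_i=k_{\theta'}(Y_i)/k_\theta(Y_i)-1$ are i.i.d. and centred under $\mathbb P_\theta$. Hence $n^{-1}\sum_{i\le n}X_i\to0$ and $n^{-2}\sum_{i\le n}X_i^2\to0$ almost surely.

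For fixed $v>0$, it follows that $\prod_{i\le n}(1+vX_i/n)\to1$ almost surely, and in $L^1$ by Scheffé's lemma. Integrating over $(\theta,\theta')$ shows that $F_{v/n}/m(Y_{1:n})\to1$ in $L^1(\mathbb M)$. Restrict (7) to $u=v/n$ with $1\le v\le T$. By bounded convergence, the sum is at least

$$\frac\alpha2\int_1^T(1-e^{-v})\frac{\mathrm dv}{v}-o_{\mathbb M}(1).$$

As $T$ is arbitrary, the sum diverges in probability. □

Part (iii) is a general form of the severe inconsistency found by Miller & Harrison (2013). Thus the posterior mass of the true partition vanishes, while its ratio to the mass of the best competitor diverges. By (ii), the $\mathbb M$-probability that the MAP partition *ever* splits the sample is $O(\alpha)$ as $\alpha\to0$.

Condition (2) holds, for example, for Poisson kernels with gamma priors, for latent class models with Dirichlet priors, and for Student location kernels whenever $\int\log(1+|\theta|)P_0(\mathrm d\theta)<\infty$. The theorem also has a consequence for several populations.

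**Corollary 1.** *Assume (2). Let the data be i.i.d. from $\sum_{j=1}^Kp_jk_{\theta_j^*}$, where $p_j>0$ and each $\theta_j^*$ lies in the set of full $P_0$-measure given by Theorem 1(i). Almost surely, for all large $n$, the partition defined by the true component labels has larger posterior probability than each of its strict refinements.*

*Proof.* The observations with label $j$ form an infinite i.i.d. sequence from $k_{\theta_j^*}$. The posterior odds of a refinement against the true partition are a product of ratios (3), one for each true class that is split. By Theorem 1(i), all these ratios are eventually smaller than one. □

We now show that the first moment in (2) is the right one.

**Theorem 2.** *Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\psi(x)/x\to0$ as $x\to\infty$. There are a strictly positive kernel on $\{0,1,2,\dots\}$ and a base measure such that $\mathrm{KL}(k_\theta,k_{\theta'})$ is almost surely finite and*

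$$\iint\psi\{\mathrm{KL}(k_\theta,k_{\theta'})\}\,P_0(\mathrm d\theta)P_0(\mathrm d\theta')<\infty,$$

*but, for every $\alpha>0$ and $P_0$-almost every $\theta^*$,*

$$\limsup_{n\to\infty}\mathbb P_{\theta^*}(R_n^*>1)=1 .$$

*Proof.* Choose integers $n_j=e^{3T_j}$ with $T_1\ge4$, $T_{j+1}\ge4T_j$ and $\psi(9T_j)\le2^{-j}T_j$. Put $p_j=j/T_j\le 1/4$ and $\epsilon_j=n_j^{-2}$. Under $P_0$, let $\theta=(u_1,u_2,\dots)$ have independent coordinates, distributed as follows:

- with probability $1/2$, $\log\{u_j/(1-u_j)\}$ is uniform on $[-2T_j,-T_j]$;
- with probability $1/2-p_j$, $u_j=\epsilon_j$;
- with probability $p_j$, $u_j=1-\epsilon_j$.

Since $\sum_j p_j<\infty$, the third case occurs only finitely often. We may therefore restrict the parameter space to sequences with $\sum_j u_j<\infty$. Define

$$k_\theta(j)=u_j\prod_{l>j}(1-u_l)\quad(j\ge1),\qquad k_\theta(0)=\prod_{l\ge1}(1-u_l).$$

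This is the law of the index of the last success in independent Bernoulli$(u_j)$ trials.

By the data processing inequality, $\mathrm{KL}(k_\theta,k_{\theta'})$ is at most the sum of the divergences between the corresponding Bernoulli laws. The $j$th term is at most $\log(1/\epsilon_j)=6T_j$. It is at most $8T_je^{-T_j}$ if neither $u_j$ nor $u_j'$ equals $1-\epsilon_j$, and these smaller bounds sum to less than $1$.

Let $J$ be the last index at which $u_j$ or $u'_j$ equals $1-\epsilon_j$. The divergence is at most $1+8T_J\le9T_J$, and at most $1$ if there is no such index. Hence the mean of $\psi(\mathrm{KL})$ is at most $\psi(1)+\sum_j2p_j\psi(9T_j)<\infty$.

Put $b_l(x,y)=\mathbb E\{u_l^x(1-u_l)^y\}$. Consider a block with $N_l$ observations equal to $l$ and $N_{<l}$ observations smaller than $l$. Its marginal likelihood is $\prod_{l\ge1}b_l(N_l,N_{<l})$.

For almost every $\theta^*$, the first of the three cases occurs for infinitely many $j$. Let $j\to\infty$ along these indices, with $n=n_j$. With probability tending to one, no observation exceeds $j$, and the set $B=\{i\le n:Y_i=j\}$ has size $a\in\{1,\dots,n-1\}$. On this event take $A=\{B,[n]\setminus B\}$, and write $\beta=\Gamma(a)\Gamma(n-a)/\Gamma(n)$.

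In $R_n(A)$, the factors with $l<j$ cancel. Each $l>j$ contributes

$$\frac{b_l(0,a)\,b_l(0,n-a)}{b_l(0,n)}\ge b_l(0,n)\ge1-p_l-ne^{-T_l},$$

and the product of these lower bounds tends to one. For $l=j$ we have $b_j(a,0)\ge p_j/2$ and $b_j(0,n-a)\ge1/8$. With $r=\min\{a,n-a\}$ we also have $\beta\ge n^{-r}$, so

$$b_j(a,n-a)\le\frac{\beta}{2T_j}+n^{-2r}\le\frac\beta{T_j}.$$

Consequently

$$R_n(A)\ge(1-o(1))\,\alpha\beta\,\frac{p_j/16}{\beta/T_j}=(1-o(1))\,\frac{\alpha j}{16}\to\infty. \qquad\square$$

## 4 Prescribed and misspecified data generating mechanisms

Theorem 1 allows a null set of exceptional parameters and needs a correctly specified kernel. We now remove both restrictions for regular models, without assuming (2).

Let the data be i.i.d. from an arbitrary law $P^*$, with expectation $\mathbb E$. Let $\theta^*$ be an interior point of $\Theta\subset\mathbb R^D$ with $k_{\theta^*}(Y)>0$ almost surely, and put $L_\theta=k_\theta/k_{\theta^*}$. Derivatives are taken in $\theta$. We assume the following.

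**(A1)** $\mathbb EL_\theta\le1$ for every $\theta\in\Theta$.

**(A2)** On a closed ball $\mathcal U$ centred at $\theta^*$, $P_0$ has a Lebesgue density bounded away from zero and infinity, and $\log L_\theta(y)$ is twice continuously differentiable for $P^*$-almost every $y$. With $F=\sup_{\mathcal U}|\nabla\log L_\theta|$, we have $\mathbb EF^3<\infty$ and $\mathbb E\sup_{\mathcal U}\|\nabla^2\log L_\theta\|<\infty$. The matrix $\mathbb E\nabla^2\log L_{\theta^*}$ is negative definite.

**(A3)** There is $\gamma\in(0,1)$ with the following property. For every $\delta>0$, $\Theta$ has a countable partition into nonempty measurable cells $\Theta_l$ such that $\sum_lP_0(\Theta_l)^\gamma<\infty$, and there are measurable functions $\bar L_l$ with $L_\theta\le\bar L_l$ and $\mathbb E(\bar L_l-L_\theta)\le\delta$ for all $\theta\in\Theta_l$.

**(A4)** Consider any sequence of finite lists $(w_j,\theta_j)_j$, each with weights forming a probability vector. If $\mathbb E|1-\max_jw_jL_{\theta_j}|\to0$, then the largest weight tends to one and its parameter tends to $\theta^*$.

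Condition (A1) expresses homogeneity. It says that no mixture of kernels has larger expected log-likelihood than $k_{\theta^*}$. It is the gradient condition of Lindsay (1983), and the central condition of van Erven *et al.* (2015), and it holds automatically if $P^*$ has density $k_{\theta^*}$. Condition (A3) combines brackets, as in Barron *et al.* (1999), with a summability condition of the type introduced by Walker (2004). Condition (A4) prevents $k_{\theta^*}$ from being assembled from nearly disjoint kernels. It does not require identifiability of infinite mixtures.

**Theorem 3.** *Under (A1)–(A4), for every $\alpha>0$, $R_n^*\to0$ almost surely. In particular, $[n]$ is almost surely the unique MAP partition for all large $n$.*

*Proof.* Put $M(B)=\int\prod_{i\in B}L_\theta(Y_i)P_0(\mathrm d\theta)$. Then (3) holds with $M$ in place of $m$, and $\mathbb EM(B)\le1$ for fixed $B$. For a partition from (A3), write $\pi_l=P_0(\Theta_l)$ and $S=\sum_l\pi_l^\gamma$. Constants may change from line to line, and "eventually" means almost surely for all large $n$. We use

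$$(\textstyle\sum_l x_l)^\gamma\le\sum_l x_l^\gamma\ \ (x_l\ge0),\qquad \Gamma(a)\le e(a/e)^a,\qquad \Gamma(n)\ge n^{n-1}e^{-n}.$$

We also need an elementary fact: for each $d\in(0,2]$ there is $c(d)>0$ such that

$$X\ge0,\quad \mathbb EX\le1,\quad \mathbb E|1-X|\ge d\quad\Longrightarrow\quad\mathbb EX^\gamma\le1-c(d). \tag{8}$$

Indeed, the hypotheses give $\mathbb E(1-X)_+\ge d/2$, so $X\le1-d/4$ with probability at least $d/4$. The function $\phi(x)=1+\gamma(x-1)-x^\gamma$ is nonnegative and strictly decreasing on $[0,1]$, nonnegative on $[1,\infty)$, and satisfies $1-\mathbb EX^\gamma\ge\mathbb E\phi(X)$. We can therefore take $c(d)=(d/4)\phi(1-d/4)$.

*Step 1: a bound for every block.* We show that there is $\rho<1$ such that, for each $\eta>0$, eventually

$$\Gamma(b)M(B)\le\eta(\rho n)^b\quad\text{for all }B\subset[n]\text{ with }b=|B|\ge1. \tag{9}$$

Let $f(x)=(x^\gamma-1)_+$. Maximizing $f(x)/x$ gives $f(x)\le c_\gamma x$, where $c_\gamma=\gamma(1-\gamma)^{1/\gamma-1}<\gamma$. Choose $\delta$ in (A3) so that $\rho_0=(1+\delta)c_\gamma/\gamma<1$. Then choose $q>1$ and $\rho$ with $q\rho_0<\rho<1$.

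For $N\in\{1,q,q^2,\dots\}$ and $b\ge1$, put $\lambda=b/(\rho_0N)$ and

$$X_{N,b}=\sum_l\pi_l^\gamma\Big[\prod_{i\le N}\{1+f(\lambda\bar L_l(Y_i))\}-1\Big].$$

Let $B$ have $b$ elements, all at most $N$. Then $\prod_{i\in B}\bar L_l(Y_i)\le\lambda^{-b}\prod_{i\le N}\max\{1,\lambda\bar L_l(Y_i)\}$, and therefore

$$M(B)^\gamma\le\lambda^{-\gamma b}(S+X_{N,b}). \tag{10}$$

Put $x_{N,b,l}=N\,\mathbb Ef(\lambda\bar L_l)$. Since $\mathbb E\bar L_l\le1+\delta$, we have $x_{N,b,l}\le\gamma b$, so

$$\mathbb EX_{N,b}\le\sum_l\pi_l^\gamma(e^{x_{N,b,l}}-1)\le e^{\gamma b}\sum_l\pi_l^\gamma x_{N,b,l}.$$

For $v\ge0$, summing a geometric series gives $\sum_NNf(v/N)\le v^\gamma\sum_{N<v}N^{1-\gamma}\le Cv$. Taking $v=b\bar L_l/\rho_0$, we get $\sum_Nx_{N,b,l}\le Cb$, and thus $\sum_N\mathbb EX_{N,b}\le Cbe^{\gamma b}$.

By Markov's inequality and the Borel–Cantelli lemma, almost surely $X_{N,b}\le b^3e^{\gamma b}$ for all large $N$ and all $b$. Taking $n\le N\le qn$ in (10), we obtain eventually

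$$\Gamma(b)M(B)\le Cb^{3/\gamma}(q\rho_0n)^b.$$

This proves (9) for $b$ larger than a constant depending on $\eta$. For each remaining $b$ and every $\eta'>0$,

$$\sum_{N=1,2,4,\dots}\Pr\Big\{\max_{B\subset[N],\,|B|=b}M(B)>\eta'N^b\Big\}\le\sum_{N=1,2,4,\dots}N^b\Pr\{M([b])>\eta'N^b\}\le\frac2{\eta'}.$$

Hence $\max_{B\subset[n],|B|=b}M(B)=o(n^b)$ almost surely, which completes the proof of (9).

*Step 2: removing a small set of observations.* We show that for each $\kappa>0$ and all small enough $\varepsilon>0$, eventually

$$M([n])\ge cn^{-D/2},\qquad M([n]\setminus B)\le2e^{\kappa|B|}M([n])\quad\text{whenever }|B|\le\varepsilon n. \tag{11}$$

If $G\ge0$ is integrable, then truncation and the strong law give

$$\lim_{\varepsilon\to0}\ \limsup_{n}\ \max_{|B|\le\varepsilon n}\frac1n\sum_{i\in B}G(Y_i)=0\quad\text{almost surely}, \tag{12}$$

with a deterministic bound on the limit superior for each $\varepsilon$.

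Let $\ell_B(\theta)=\sum_{i\in[n]\setminus B}\log L_\theta(Y_i)$. By (A2) and (12), after shrinking $\mathcal U$ and taking $\varepsilon$ small, the eigenvalues of $-\nabla^2\ell_B$ eventually lie in $[c_1n,c_2n]$. This holds throughout $\mathcal U$ and for all $|B|\le\varepsilon n$, with constants $c_1,c_2>0$. With $v=\nabla\ell_B(\theta^*)$, it follows that for $\theta^*+z\in\mathcal U$,

$$v\cdot z-c_2n|z|^2/2\le\ell_B(\theta^*+z)\le v\cdot z-c_1n|z|^2/2. \tag{13}$$

Integrating over $\{|z|\le n^{-1/2},\ v\cdot z\ge0\}$ gives $M([n]\setminus B)\ge cn^{-D/2}$. The case $B=\emptyset$ is the first claim in (11).

Let $r=C_1(|v|/n+n^{-1/2})$, where $C_1\ge4/c_1$. For $|z|>r$, the upper bound in (13) is at most $-c_1n|z|^2/4$. If $C_1$ is a large enough constant, the part of $\mathcal U$ with $|z|>r$ thus contributes at most a quarter of $M([n]\setminus B)$.

Next consider $\mathcal U^c$. By (A4) with one component and (8), $\sup_{\theta\notin\mathcal U}\mathbb EL_\theta^\gamma\le1-2c$ for some $c>0$. Use (A3) with $\delta^\gamma\le c$. Every cell meeting $\mathcal U^c$ then has $\mathbb E\bar L_l^\gamma\le1-c$, so

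$$\mathbb E\Big(\int_{\mathcal U^c}e^{\ell_B}\,\mathrm dP_0\Big)^\gamma\le S(1-c)^{n-|B|}.$$

The number of sets with $|B|\le\varepsilon n$ grows at an exponential rate that tends to zero with $\varepsilon$. For small $\varepsilon$, Markov's inequality and the Borel–Cantelli lemma show that eventually all these integrals are at most $e^{-c'n}$, with $c'>0$.

Thus $\mathcal U\cap\{|\theta-\theta^*|\le r\}$ eventually carries at least half of $M([n]\setminus B)$. On this set $\log L_\theta\ge-rF$, so

$$M([n])\ge\tfrac12\exp\Big\{-r\sum_{i\in B}F(Y_i)\Big\}M([n]\setminus B).$$

By (A1) and Jensen's inequality, $\theta^*$ maximizes $\mathbb E\log L_\theta$. Hence the score $\nabla\log L_{\theta^*}$ is centred. The law of the iterated logarithm then gives, eventually, $|v|\le n^{3/5}+\sum_{i\in B}F(Y_i)$ for all $B$. By the Cauchy–Schwarz inequality,

$$r\sum_{i\in B}F(Y_i)\le C_1|B|\Big\{2n^{-2/5}\max_{i\le n}F(Y_i)+\frac1n\sum_{i\in B}F(Y_i)^2\Big\}.$$

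Since $\mathbb EF^3<\infty$, the maximum is $o(n^{1/3})$ almost surely. By (12), the right side is eventually at most $\kappa|B|$ when $\varepsilon$ is small. This proves (11).

*Step 3: partitions with a dominant block.* Fix $\kappa$ and $\varepsilon$ such that (11) holds and $\rho e^\kappa\le1-\varepsilon$. Suppose that $A\ne[n]$ has a block of size $n-b$ with $b\le\varepsilon n$. Apply (11) to this block and (9) to the others, and use $\Gamma(n)/\Gamma(n-b)\ge(n-b)^b$. For any $\eta<1/\alpha$ we obtain, eventually and uniformly over such $A$,

$$R_n(A)\le2(\alpha\eta)^{s-1}\Big(\frac{\rho e^\kappa}{1-\varepsilon}\Big)^b\le2\alpha\eta .$$

Since $\eta$ is arbitrary, the maximum over these partitions tends to zero.

*Step 4: the remaining partitions.* Now every block has size at most $(1-\varepsilon)n$. By (11), it suffices to show that

$$T(A):=R_n(A)M([n])=\frac{\alpha^{s-1}}{\Gamma(n)}\prod_j\Gamma(a_j)M(A_j)$$

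is eventually exponentially small, uniformly in $A$.

By (A1), (A4) and (8), there is $c>0$ such that $\mathbb E(\max_jw_jL_{\theta_j})^\gamma\le1-2c$ whenever $\max_jw_j\le1-\varepsilon$. Use (A3) with $\delta^\gamma\le c$, and choose $\theta_j\in\Theta_{l_j}$. Since

$$\max_jw_j\bar L_{l_j}\le\max_jw_jL_{\theta_j}+\sum_jw_j(\bar L_{l_j}-L_{\theta_j}),$$

we get $\mathbb E(\max_jw_j\bar L_{l_j})^\gamma\le1-c$ for all cells $l_1,\dots,l_s$.

Fix the block sizes $a_1,\dots,a_s$ and put $w_j=a_j/n$. Every partition with these sizes satisfies

$$T(A)\le\frac n\alpha(e\alpha)^s\sum_{l_1,\dots,l_s}\pi_{l_1}\cdots\pi_{l_s}\prod_{i=1}^n\max_jw_j\bar L_{l_j}(Y_i).$$

The right side depends on $A$ only through its block sizes. Its moment of order $\gamma$ is at most

$$(n/\alpha)^\gamma\{(e\alpha)^\gamma S\}^s(1-c)^n.$$

If $\zeta>0$ is small enough, this is at most $Cne^{-cn/2}$ for all $s\le\zeta n$. There are at most $e^{3\sqrt n}$ multisets of block sizes. Markov's inequality and the Borel–Cantelli lemma therefore settle the case $s\le\zeta n$.

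For $s>\zeta n$, apply (9) to every block, with $\eta$ so small that $(\alpha\eta)^\zeta\le e^{-2}$. Eventually

$$T(A)\le\alpha^{-1}(\alpha\eta)^s\,n^n/\Gamma(n)\le\alpha^{-1}ne^{-n}.\qquad\square$$

For Gaussian kernels the assumptions reduce to explicit conditions.

**Corollary 2.** *Consider either of the following settings in $\mathbb R^d$.*

*(a) The kernel is $N(\theta,\Sigma)$ with known positive definite $\Sigma$. The law $P^*$ has mean $\theta^*$ and satisfies $\mathbb Ee^{t\cdot(Y-\theta^*)}\le e^{t^\top\Sigma t/2}$ for all $t$. Put $r(\theta)=1+|\theta|$.*

*(b) The kernel is $N(\mu,\Sigma)$ with $\theta=(\mu,\Sigma)$, and $P^*$ is any nondegenerate Gaussian law, with parameter $\theta^*$. Put $r(\theta)=1+|\mu|+\|\Sigma\|+\|\Sigma^{-1}\|$.*

*Suppose that $P_0$ has a density bounded away from zero and infinity near $\theta^*$, and that $\int r^\eta\,\mathrm dP_0<\infty$ for some $\eta>0$. Then, for every $\alpha>0$, $[n]$ is almost surely the unique MAP partition for all large $n$.*

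*Proof.* After an affine change of variables, $k_{\theta^*}$ is the standard normal density $\varphi$. Conditions (A1) and (A2) are then immediate.

For (A3), we first show that $\mathbb E\sup_{r(\theta)\le R}|\nabla L_\theta|\le CR^q$ for some $q$. In case (a), suppose $|\theta-\theta_0|_\infty\le1$ and put $x=y-\theta_0$. Then

$$|\nabla_\theta\varphi(y-\theta)|\le d\,\varphi(x)e^{2|x|_1}\le d\,e^{2d}\sum_{v\in\{-2,2\}^d}\varphi(x-v).$$

By (A1), the supremum of $|\nabla L_\theta|$ over each such cube has uniformly bounded mean. Summing over $O(R^d)$ cubes gives the claim. In case (b), the expectation equals $\int\sup_{r(\theta)\le R}|\nabla k_\theta(y)|\,\mathrm dy$. The integrand is at most $CR^{q'}(1+|y|)^2\exp\{-(|y|-R)_+^2/(2R)\}$ for some $q'$, which again gives the claim.

The sets $\{r\le R\}$ are convex. By the mean value theorem, each shell $\{2^{i-1}\le r<2^i\}$ can therefore be divided into at most $C_\delta2^{ip}$ cells with envelopes as in (A3), where $p$ does not depend on $\delta$. By Hölder's and Markov's inequalities, the sum of $P_0(\Theta_l)^\gamma$ over the shell is at most

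$$C(C_\delta2^{ip})^{1-\gamma}\,2^{-i\eta\gamma}.$$

This is summable in $i$ for a fixed $\gamma$ close to one.

For (A4), take a sequence as in that condition. Let $E_j$ be the set on which $j$ is the first index attaining the maximum. By (A1),

$$\sum_j\mathbb E|w_jL_{\theta_j}-\mathbf 1_{E_j}|\le2\,\mathbb E\big|1-\max_jw_jL_{\theta_j}\big|\to0. \tag{14}$$

In case (a), fix a ball of positive $P^*$-probability. For all late terms of the sequence, there are a point $y$ of this ball and an index $j$ with $w_je^{\theta_j\cdot y-|\theta_j|^2/2}\ge1/2$. These $\theta_j$ are bounded, and these $w_j$ are bounded away from zero. By (14), any limit point $(w,\theta)$ satisfies $wL_\theta\in\{0,1\}$ almost surely, and hence $wL_\theta=1$. Then (A1) forces $w=1$. Taking expectations in $\theta\cdot Y=|\theta|^2/2$ gives $\theta=0$.

In case (b), since the weights sum to one, (14) provides indices $j$ with $\mathbb E|L_{\theta_j}-\mathbf 1_{E_j}/w_j|\to0$. Write $\theta_j=(\mu,\Sigma)$ and $X=\mu+\Sigma^{1/2}Z$, with $Z$ standard normal. A change of measure shows that $w_jL_{\theta_j}(X)\to1$ in probability. Its logarithm is

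$$\tfrac12Z^\top(\Sigma-\mathrm{Id})Z+\mu^\top\Sigma^{1/2}Z+\tfrac12|\mu|^2-\tfrac12\log\det\Sigma+\log w_j .$$

Polynomials in $Z$ of degree at most two form a finite-dimensional space, in which convergence in probability implies convergence of the coefficients. Hence $\Sigma\to\mathrm{Id}$, $\mu\to0$ and $w_j\to1$. □

Case (b) includes every proper normal–inverse-Wishart base measure. Case (a) includes Gaussian data with covariance at most $\Sigma$, and in particular the example in which Miller & Harrison (2013) proved inconsistency. Taking $d=1$, a Gaussian base measure and $P^*=\delta_{c^*}$ recovers the theorem of Ascolani & Ghidini (2023).

## 5 Discussion

The contrast between an inconsistent number of clusters and a consistent MAP partition is not special to constant data or to Gaussian kernels. Under the single moment condition (2), it holds for a population drawn from the base measure, and that moment cannot be lowered. The reason is visible in Lemma 1. The many partitions with small extra clusters carry a diverging total weight, but overlap between the kernels keeps each of them less probable than the single cluster.

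Our consistency theorems concern one population. With several overlapping components, Corollary 1 excludes strict refinements of the true partition, but it does not determine the number of MAP clusters. The proofs also use the geometric factor $\alpha^{s-1}$ in (3), so they do not cover Pitman–Yor priors, for which the corresponding factor grows factorially in $s$.

## References

ASCOLANI, F. 2026. Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

ASCOLANI, F., & GHIDINI, V. 2023. Posterior clustering for Dirichlet process mixtures of Gaussians with constant data. Short paper.

ASCOLANI, F., LIJOI, A., REBAUDO, G., & ZANELLA, G. 2023. Clustering consistency with Dirichlet process mixtures. *Biometrika*, **110**, 551–558.

BARRON, A., SCHERVISH, M. J., & WASSERMAN, L. 1999. The consistency of posterior distributions in nonparametric problems. *Ann. Stat.*, **27**, 536–561.

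DOOB, J. L. 1949. Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, 23–27. CNRS.

FERGUSON, T. S. 1973. A Bayesian analysis of some nonparametric problems. *Ann. Stat.*, **1**, 209–230.

LINDSAY, B. G. 1983. The geometry of mixture likelihoods: a general theory. *Ann. Stat.*, **11**, 86–94.

LO, A. Y. 1984. On a class of Bayesian nonparametric estimates: I. Density estimates. *Ann. Stat.*, **12**, 351–357.

MILLER, J. W. 2023. Consistency of mixture models with a prior on the number of components. *Depend. Model.*, **11**.

MILLER, J. W., & HARRISON, M. T. 2013. A simple example of Dirichlet process mixture inconsistency for the number of components. *Adv. Neural Inf. Process. Syst.*, **26**, 199–206.

MILLER, J. W., & HARRISON, M. T. 2014. Inconsistency of Pitman–Yor process mixtures for the number of components. *J. Mach. Learn. Res.*, **15**, 3333–3370.

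OHN, I., & LIN, L. 2023. Optimal Bayesian estimation of Gaussian mixtures with growing number of components. *Bernoulli*, **29**, 1195–1218.

RAJKOWSKI, Ł. 2019. Analysis of the maximal a posteriori partition in the Gaussian Dirichlet process mixture model. *Bayesian Anal.*, **14**, 477–494.

RAJKOWSKI, Ł., & NOBLE, J. 2019. A note on the geometry of the MAP partition in conjugate exponential Bayesian mixture models. arXiv:1902.01141.

VAN ERVEN, T., GRÜNWALD, P. D., MEHTA, N. A., REID, M. D., & WILLIAMSON, R. C. 2015. Fast rates in statistical and online learning. *J. Mach. Learn. Res.*, **16**, 1793–1861.

VILLE, J. 1939. *Étude Critique de la Notion de Collectif*. Gauthier-Villars.

WADE, S. 2023. Bayesian cluster analysis. *Phil. Trans. R. Soc. A*, **381**.

WALKER, S. 2004. New approaches to Bayesian consistency. *Ann. Stat.*, **32**, 2028–2043.
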